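\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Improved Approximation Ratios for the Total Weighted Completion Time of Coflows in Identical Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coflow is a group of data transfers that is finished only when all of its members are. This paper studies the preemptive scheduling of coflows on $m$ identical network cores to minimize the total weighted completion time. For divisible coflows, where each flow stays on one core, we give a $(2+\sqrt5+\epsilon)$-approximation with release times and a $3.9999$-approximation without them. For $m\ge2$, the best established ratios were $6-\frac2m$ and $5-\frac2m$. For indivisible coflows, where each coflow stays on one core, we lower the ratios $4m+1$ and $4m$ to $2m+\epsilon$ when preemption is allowed at any time. When it is allowed only at integer times, we obtain $2m+2+\epsilon$ with release times and $2m+\frac2m+\epsilon$ without them. In both models and for every fixed $m$, the indivisible problem is NP-hard to approximate within $2m-\epsilon$. All our algorithms are deterministic.
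\end{abstract}

\section{Introduction}\label{sec:intro}
A data-parallel job in a data center typically cannot begin a stage of computation until all the data of the preceding stage have arrived. The coflow abstraction of Chowdhury and Stoica~\cite{CS12} reflects this by grouping the transfers of one stage and measuring only the time at which the last of them ends.

Most of the theory treats the network as a single non-blocking switch. Large data centers, however, operate several network cores side by side~\cite{HXN20}, so a scheduler must decide where to send a flow as well as when. Chen~\cite{Chen22} formulated two versions of this problem for $m$ identical cores. A \emph{divisible} coflow may use several cores, provided that each of its flows uses only one. An \emph{indivisible} coflow must be sent through a single core. We improve the approximation ratios for both versions, with and without release times, and prove a lower bound for the second.

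\subsection{Related Work}
For one core, Qiu \textit{et al.}~\cite{QSZ15} gave the first constant ratio. Ahmadi \textit{et al.}~\cite{AKPY20} and Shafiee and Ghaderi~\cite{SG18} obtained $5$ with release times and $4$ without them. Rohwedder and Schnaars~\cite{RS25} lowered these ratios to $4.36$ and $3.415$, and Cherniavskii \textit{et al.}~\cite{Ch26} to $3.17$ and $2.77$. The last two papers use unit time slots. If bandwidth can be shared fractionally, stretching an LP schedule~\cite{SS97,QS02} gives $2+\epsilon$~\cite{CKPYY19}; see also~\cite{IMPP19}. Achieving $2-\epsilon$ is NP-hard~\cite{SS13}.

For identical parallel networks, Chen~\cite{Chen22} obtained $6-\frac2m$ and $5-\frac2m$ for divisible coflows, and $4m+1$ and $4m$ for indivisible coflows. Faster algorithms appear in~\cite{Chen23a}. The recent single-core methods schedule the data units of a flow independently, so they do not keep a flow on one core. For heterogeneous packet-switched cores, a ratio of $32$ is known~\cite{Chen26}. The preprint~\cite{Chen23b} claims $3+\epsilon$ and $2+\epsilon$ for divisible coflows, but its proof has a gap, which we explain in Section~\ref{sec:results}.

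\subsection{Our Contributions}
Let $\epsilon>0$ be fixed. All the following algorithms are deterministic and run in polynomial time.
\begin{itemize}
\item For divisible coflows with release times, we obtain the ratio $2+\sqrt5+\epsilon$, where $2+\sqrt5<4.237$ (Theorem~\ref{thm:release}).
\item For divisible coflows without release times, we obtain $3.9999$ (Theorem~\ref{thm:zero}). The classical ordering by LP midpoints~\cite{QS06} turns out to give $4$. To go below $4$, we send a sample of the small flows in short intervals shared by all ports and cores, which forces heavily loaded ports to be busy simultaneously. The gain is numerically small, but it shows that $4$ is not the approximation threshold.
\item For indivisible coflows with release times, we obtain $2m+\epsilon$ if preemption is unrestricted. With preemption at integer times only, we obtain $2m+2+\epsilon$, and $2m+\frac2m+\epsilon$ if there are no release times (Theorem~\ref{thm:indiv}). The first bound is a direct application of stretching. The other two also use a rounding theorem of~\cite{Ch26}.
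\item For every fixed $m$, indivisible coflow scheduling is NP-hard to approximate within $2m-\epsilon$ (Theorem~\ref{thm:hard}). With unrestricted preemption, its threshold is therefore exactly $2m$ unless $\mathrm P=\mathrm{NP}$.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model and two basic tools. Sections~\ref{sec:div} and~\ref{sec:indiv} treat divisible and indivisible coflows. Section~\ref{sec:results} compares the bounds with earlier ones, and Section~\ref{sec:conclusion} lists open questions.

\section{Notation and Preliminaries}\label{sec:prelim}
Each of the $m$ cores is a non-blocking switch with input ports $\mathcal I$ and output ports $\mathcal J$, where $\mathcal I\cap\mathcal J=\emptyset$. A coflow $k\in\K$ has a weight $w_k>0$, an integer release time $r_k\ge0$, and a nonempty set of flows. A flow $f=(i,j,k)$ must send an integer amount $d_f\ge1$ from input $i$ to output $j$. We write $f\in k$ if $f$ belongs to coflow $k$, $\F_p$ for the set of flows using port $p$, and $d(S)=\sum_{f\in S}d_f$. We may assume that $m$ is at most the number of flows.

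A schedule assigns every flow to one core. In the indivisible problem, all flows of a coflow must receive the same core. At any time, the flows being sent on a core have pairwise disjoint ports, and each proceeds at rate $1$. Flows may be preempted, and no flow of coflow $k$ is sent before $r_k$. The completion time $C_k$ is the time at which the last flow of $k$ ends. The objective is $\sum_k w_kC_k$, and $\OPT$ is its optimal value.

A schedule is \emph{slotted} if it changes only at integer times. In the \emph{slotted model}, both the algorithm and the optimum must be slotted. In the \emph{unrestricted model}, neither has to be. Our algorithms for divisible coflows produce slotted schedules and are compared with the unrestricted optimum, so their ratios hold in both models.

The first tool is the Birkhoff--von Neumann decomposition.

\begin{lem}[\cite{GS76}]\label{lem:bvn}
Rational amounts of data that load every port by at most $R$ can be sent through one core in an interval of length $R$. The schedule can be found in polynomial time. It can be chosen slotted if the amounts and the endpoints of the interval are integers.
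\end{lem}

The second tool is a form of the list scheduling step of~\cite{Chen22}. To \emph{insert} a flow $f=(i,j,k)$ into a partial schedule, we send it at the earliest times after $r_k$ at which both $i$ and $j$ are idle, on the core where it finishes first in this way. Flows already scheduled are not moved. An insertion keeps a schedule slotted and creates at most two new times at which it changes. Hence all flows can be inserted in polynomial time.

\begin{lem}\label{lem:insert}
Let $b_h$ be the total time in $[0,B]$ during which $i$ or $j$ is busy on core $h$, just before $f=(i,j,k)$ is inserted. If $r_k+d_f+\frac1m\sum_hb_h\le B$, then $f$ finishes by time $B$.
\end{lem}
\begin{proof}
On a core with the smallest $b_h$, both ports are idle for at least $B-r_k-b_h\ge d_f$ time in $[r_k,B]$.
\end{proof}

\section{Approximation Algorithms for Divisible Coflow Scheduling}\label{sec:div}

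\subsection{Arbitrary Release Times}
It suffices to consider schedules that end by $H=\max_kr_k+\sum_fd_f$. Let $0=\tau_0<\tau_1<\dots<\tau_L$ be the grid consisting of $0$, the release times, and the powers $1,1+\epsilon,(1+\epsilon)^2,\dots$ up to the first one that is at least $H$. Put $a_k=r_k+\max_{f\in k}d_f$. We use the following interval-indexed linear program, in variables $x,y\ge0$:
\begin{subequations}\label{lp1}
\begin{align}
\min\quad&\sum_{k\in\K}w_k\sum_{\ell=1}^L\tau_\ell x_{k\ell}\tag{\ref{lp1}}\\
\text{s.t.}\quad&\sum_{\ell}x_{k\ell}=1&&\forall k,\label{lp1a}\\
&\sum_{\ell'\le\ell}x_{k\ell'}\le\sum_{\ell'\le\ell}y_{f\ell'}&&\forall k,\ \forall f\in k,\ \forall\ell,\label{lp1b}\\
&\sum_{f\in\F_p}d_fy_{f\ell}\le m(\tau_\ell-\tau_{\ell-1})&&\forall p,\ \forall\ell,\label{lp1c}\\
&y_{f\ell}=0&&\text{if } f\in k\text{ and }\tau_\ell\le r_k,\label{lp1d}\\
&x_{k\ell}=0&&\text{if }\tau_\ell<a_k.\label{lp1e}
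\end{align}
\end{subequations}
Given a schedule, let $y_{f\ell}$ be the fraction of $f$ sent in $(\tau_{\ell-1},\tau_\ell]$, and let $x_{k\ell}$ indicate whether $C_k$ lies in this interval. This solution is feasible. Since $C_k\ge1$, the optimal value $Z$ of~\eqref{lp1} satisfies $Z\le(1+\epsilon)\OPT$.

Fix an optimal solution. For $\lambda\in(0,1]$, let $C_k(\lambda)$ be the least $\tau_\ell$ with $\sum_{\ell'\le\ell}x_{k\ell'}\ge\lambda$, and let $V(\lambda)=\sum_kw_kC_k(\lambda)$. Then $V$ is a left-continuous step function with $\int_0^1V(\lambda)\,d\lambda=Z$. The quotient $V(\lambda)/\lambda$ is minimized at one of the positive partial sums $\sum_{\ell'\le\ell}x_{k\ell'}$. Let $\lambda^*$ be such a minimizer, and put
\[
\beta=V(\lambda^*)/\lambda^*,\qquad A=\sum_kw_ka_k.
\]
The usual estimates are $\beta\le2Z$ and $A\le Z$. The next lemma shows that they cannot both be tight.

\begin{lem}\label{lem:joint}
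$A+2\beta\le(2+\sqrt5)Z$.
\end{lem}
\begin{proof}
By~\eqref{lp1e}, $V(\lambda)\ge A$ for all $\lambda$, and in particular $A\le\beta$. Hence
\[
Z\ge\int_0^1\max\{A,\beta\lambda\}\,d\lambda=\frac{A^2+\beta^2}{2\beta}.
\]
The claim follows from the identity
\[
(2+\sqrt5)(A^2+\beta^2)-2\beta(A+2\beta)=(\sqrt5-2)\bigl(\beta-(2+\sqrt5)A\bigr)^2.\qedhere
\]
\end{proof}

\begin{algorithm}[ht]
\caption{best-quantile-list-scheduling}\label{alg:release}
\begin{algorithmic}[1]
\STATE solve~\eqref{lp1} and compute $\lambda^*$
\FOR{each coflow $k$ in non-decreasing order of $C_k(\lambda^*)$}
\STATE insert the flows of $k$ one at a time
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:release}
Algorithm~\ref{alg:release} completes coflow $k$ by time $a_k+2C_k(\lambda^*)/\lambda^*$.
\end{lem}
\begin{proof}
Let $t=C_k(\lambda^*)$ and $f\in k$. By~\eqref{lp1b}, the LP sends at least a $\lambda^*$ fraction of every flow inserted before $f$ by time $t$. By~\eqref{lp1c}, these flows have total size at most $mt/\lambda^*$ at each of the two ports of $f$. Now apply Lemma~\ref{lem:insert}.
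\end{proof}

The weighted sum of these bounds is $A+2\beta$. After rescaling $\epsilon$, Lemma~\ref{lem:joint} gives the following theorem.

\begin{thm}\label{thm:release}
For every fixed $\epsilon>0$, divisible coflow scheduling with arbitrary release times has a deterministic $(2+\sqrt5+\epsilon)$-approximation algorithm.
\end{thm}

\subsection{Zero Release Times}
For the rest of this section, all release times are zero. We apply the classical parallel-machine inequalities~\cite{EEI64,QS06} at every port:
\begin{subequations}\label{lp2}
\begin{align}
\min\quad&\sum_{k\in\K}w_kC_k\tag{\ref{lp2}}\\
\text{s.t.}\quad&C_k\ge d_f,\qquad D_f=2C_k-d_f&&\forall k,\ \forall f\in k,\label{lp2a}\\
&\sum_{f\in S}d_fD_f\ge\frac{d(S)^2}{m}&&\forall p,\ \forall S\subseteq\F_p.\label{lp2b}
\end{align}
\end{subequations}

\begin{lem}\label{lem:port}
Program~\eqref{lp2} can be solved in polynomial time and has value at most $\OPT$. Every feasible solution satisfies, for all $S\subseteq\F_p$ and $t\ge0$,
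\begin{equation}\label{eq:port}
\sum_{f\in S}d_f(2t-D_f)\le mt^2.
\end{equation}
In particular, $d(S)\le mt$ if $D_f\le t$ for all $f\in S$.
\end{lem}
\begin{proof}
In any schedule, the mean time at which the data of $f\in k$ are sent is at most $C_k-d_f/2$, because $f$ has rate at most $1$. The flows of $S$ have total rate at most $m$, so the mean time at which their data are sent is at least $d(S)/(2m)$. This gives~\eqref{lp2b}.

Since $d(S)^2/m=\max_{t\ge0}(2t\,d(S)-mt^2)$, constraint~\eqref{lp2b} for $S$ is equivalent to~\eqref{eq:port} for all $t$. For fixed $t$, the left side of~\eqref{eq:port} is largest for $S=\{f\in\F_p:D_f<2t\}$. A separation oracle therefore needs to test only the prefixes of $\F_p$ in the order of $D_f$. The last assertion follows from $d(S)^2/m\le t\,d(S)$.
\end{proof}

Fix an optimal solution $(\bar C,D)$. For $f\in k$, put $E_f=2\bar C_k=D_f+d_f$, so that $d_f\le E_f/2$. If the flows are inserted in order of $D_f$, Lemmas~\ref{lem:insert} and~\ref{lem:port} show that $f$ finishes by
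\[
2D_f+d_f=4\bar C_k-d_f.
\]
This is already a $4$-approximation.

The factor $4$ is approached only under restrictive conditions. Both ports of $f$ must be filled with small flows whose values $D_g$ are close to $D_f$, and the two ports must almost never be busy together. We will ensure that the first condition excludes the second. For this we spread flows evenly over the cores by the coloring method of Melen and Turner~\cite{MT89}.

\begin{lem}\label{lem:color}
Let $P$ be a set of flows of size at most $s$, and let $c\ge1$ be an integer. In polynomial time, $P$ can be colored with $c$ colors so that, at every port $p$, the load of each color differs from $d(P\cap\F_p)/c$ by at most $s$.
\end{lem}
\begin{proof}
At each port, sort the flows by non-increasing size and cut the list into groups of $c$, the last possibly smaller. With the groups as vertices, the flows form a bipartite multigraph of maximum degree at most $c$. Take a proper $c$-edge-coloring, which exists by K\H{o}nig's theorem.

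Fix a port and two colors. Each full group contains both colors. A flow of the first color outside the first group is no larger than the flow of the second color in the preceding group. So the loads of any two colors differ by at most $s$, and each is within $s$ of the average.
\end{proof}

The algorithm uses the constants
\[
\theta=\frac1{2000},\qquad q=\frac1{8\theta}=250,\qquad\eta=0.49\,\theta,\qquad\gamma=1.0026,\qquad\alpha=2-0.1\,\theta.
\]
Call $f$ \emph{small} if $d_f\le\theta D_f$, and \emph{large} otherwise. Its \emph{key} is $\kappa_f=D_f$ if it is small and $\kappa_f=(1+\eta)D_f$ if it is large. For integers $\ell$, define
\[
T_\ell=\gamma^\ell,\qquad R_\ell=9\theta T_\ell,\qquad s_\ell=\frac{\alpha T_{\ell-1}}{1+\eta}.
\]

\begin{algorithm}[ht]
\caption{reserve-and-insert}\label{alg:zero}
\begin{algorithmic}[1]
\STATE solve~\eqref{lp2} and compute the keys
\FOR{rounds $\ell=0,1,\dots,\lceil\log_\gamma\max_f\kappa_f\rceil$}
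\STATE let the pool $P_\ell$ consist of the unscheduled small flows with $T_{\ell-1}/(1+\eta)<D_f\le T_\ell$
\IF{$P_\ell\ne\emptyset$}
\STATE color $P_\ell$ with colors $1,\dots,qm$ by Lemma~\ref{lem:color}
\STATE let $I_\ell$ be the interval of length $\lfloor R_\ell\rfloor$ that starts at $\lceil s_{\ell-1}\rceil$
\STATE for $h=1,\dots,m$, send the flows of color $h$ on core $h$ during $I_\ell$, using Lemma~\ref{lem:bvn}
\ENDIF
\ENDFOR
\STATE insert all remaining flows in non-decreasing order of their keys
\end{algorithmic}
\end{algorithm}

We say that the flows sent in $I_\ell$ by line~7 are \emph{reserved in round $\ell$}. Since $1+\eta<\gamma$, every flow lies in at most two pools, and these are consecutive.

\subsection{Analysis}
We show that Algorithm~\ref{alg:zero} finishes every flow $f$ by time $\alpha E_f$, beginning with the reserved flows.

\begin{lem}\label{lem:reserved}
The flows reserved in round $\ell$ load each port of each core by at most $\lfloor R_\ell\rfloor$, and $I_\ell\subseteq[s_{\ell-1},s_\ell]$. Consequently, lines 2--9 build a feasible slotted schedule, in which every reserved flow $f$ finishes by $\alpha E_f$.
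\end{lem}
\begin{proof}
Flows in $P_\ell$ have size at most $\theta T_\ell$, and $d(P_\ell\cap\F_p)\le mT_\ell$ by Lemma~\ref{lem:port}. The load of a color is therefore an integer that is at most $T_\ell/q+\theta T_\ell=R_\ell$. If $P_\ell\neq\emptyset$, then $\theta T_\ell\ge1$, so
\[
s_\ell-s_{\ell-1}=\frac{\alpha(\gamma-1)}{\gamma^2(1+\eta)}T_\ell>0.005\,T_\ell=10\theta T_\ell\ge R_\ell+1.
\]
Thus $I_\ell\subseteq[s_{\ell-1},s_\ell]$. Finally, $s_\ell<\alpha D_f\le\alpha E_f$ for every $f\in P_\ell$.
\end{proof}

\begin{lem}\label{lem:main}
Every flow $f$ inserted in line 10 finishes by $\alpha E_f$.
\end{lem}
\begin{proof}
Suppose that $f=(i,j,k)$ does not. Divide all times and sizes, including the numbers $T_\ell,R_\ell,s_\ell$, by $E_f$, so that $E_f=1$. Write $d=d_f\le\frac12$ and $\kappa=\kappa_f$. If $f$ is small, then $1-\kappa=d$. If it is large, then $1-\kappa=d-\eta D_f$ with $D_f<\min\{1,d/\theta\}$. In both cases,
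\begin{equation}\label{eq:key}
\max\{0.51\,d,\ d-\eta\}\le1-\kappa\le d.
\end{equation}

Consider the schedule just before $f$ is inserted. For $p\in\{i,j\}$, let $W_p$ be the set of flows of $\F_p$ that send some data before time $\alpha$. Let $W$ be the disjoint union of $W_i$ and $W_j$, so that a flow using both ports is counted twice. Put $\mu(g)=d_g/m$, and extend $\mu$ additively to sets. Let $O$ be the time in $[0,\alpha]$ during which $i$ and $j$ are both busy, averaged over the cores. The average time in $[0,\alpha]$ during which at least one of them is busy is at most $\mu(W)-O$. By Lemma~\ref{lem:insert},
\begin{equation}\label{eq:fail}
\mu(W)-O+d>2-0.1\,\theta.
\end{equation}
Call $g\in W$ \emph{early} if $\kappa_g\le\kappa$, and \emph{late} otherwise. Define
\[
U=\sum_{g\text{ early}}\mu(g),\qquad Y=\sum_{g\text{ early}}\mu(g)(\kappa-D_g).
\]
Every term of $Y$ is nonnegative.

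\medskip\noindent\emph{Step 1: most of the load is early.}
A late flow must have been reserved, in some round $\ell$ with $T_\ell>\kappa$ and $s_{\ell-1}<\alpha$. The second condition means that
\[
T_\ell<T^*:=\gamma^2(1+\eta)<1.0055.
\]
At each port, the flows with $D_g\le T^*$ have total size at most $mT^*$, and each lies in at most two pools. By Lemma~\ref{lem:color}, the late flows of $W_p$ thus have total $\mu$-value at most
\[
\sum_{\ell:\ \kappa<T_\ell<T^*}\left(\frac{d(P_\ell\cap\F_p)}{qm}+\theta T_\ell\right)
\le\frac{2T^*}{q}+\theta\,\frac{\gamma T^*-\kappa}{\gamma-1}
\le0.0097+0.2\,d,
\]
where the last step uses $\kappa\ge1-d$. Together with~\eqref{eq:fail}, this gives
\begin{equation}\label{eq:U}
U>1.98-1.4\,d.
\end{equation}

\medskip\noindent\emph{Step 2: the port inequalities are almost tight.}
A late flow with $D_g>1$ is reserved in a round with $1<T_\ell<T^*$. There are at most three such rounds, and their values $T_\ell-1$ sum to at most
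\[
(1+\eta)(\gamma^2+\gamma+1)-3<0.00855.
\]
Each of these rounds contributes at most $2R_\ell<18.1\,\theta$ to $\mu(W)$. Hence $\sum_{g\text{ late}}\mu(g)(1-D_g)\ge-0.155\,\theta$. Adding~\eqref{eq:port} with $t=1$ for $W_i$ and for $W_j$, and dividing by $m$, we get
\[
2\ge\mu(W)+\sum_{g\in W}\mu(g)(1-D_g)\ge\mu(W)+(1-\kappa)U+Y-0.155\,\theta.
\]
By~\eqref{eq:fail}, it follows that
\begin{equation}\label{eq:budget}
\bigl[(1-\kappa)U-d\bigr]+Y+O<0.255\,\theta.
\end{equation}

\medskip\noindent\emph{Step 3: the flow $f$ is short.}
Suppose that $d>4\theta$. Then~\eqref{eq:key} gives $1-\kappa\ge0.8775\,d$, and~\eqref{eq:U} gives $U>1.28$. The bracket in~\eqref{eq:budget} then exceeds $0.12\,d>0.48\,\theta$, which is impossible. So $d\le4\theta=0.002$, and therefore $\kappa\ge0.998$ and $U>1.977$. The bracket is at least $(0.51\cdot1.977-1)d\ge0$, whence
\begin{equation}\label{eq:YO}
Y+O<0.255\,\theta.
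\end{equation}

\medskip\noindent\emph{Step 4: one round makes the two ports overlap.}
An early flow with $D_g\le\kappa/(1+\eta)$ has $\kappa-D_g\ge\kappa\eta/(1+\eta)>0.488\,\theta$. By~\eqref{eq:YO}, these flows have total $\mu$-value less than $0.523$. They include all large early flows, by the definition of the keys. Every other early flow is thus small and satisfies $\kappa/(1+\eta)<D_g\le\kappa$.

Choose $\ell$ with $T_{\ell-1}<\kappa\le T_\ell$. Each of these other flows belongs to $P_\ell$, unless it was reserved in round $\ell-1$. That round contributes at most $2R_{\ell-1}\le0.009$ to $\mu(W)$. Therefore
\[
\mu(P_\ell\cap\F_i)+\mu(P_\ell\cap\F_j)>1.977-0.523-0.009=1.445.
\]
By Lemma~\ref{lem:color}, on every core the busy times of $i$ and $j$ within $I_\ell$ add up to at least $1.445/q-2\theta T_\ell$. The interval $I_\ell$ has length at most $9\theta T_\ell$ and ends by $s_\ell<\alpha$. Since $T_\ell<\gamma\kappa\le\gamma$, we obtain
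\[
O\ge\frac{1.445}{q}-11\theta T_\ell\ge(11.56-11\gamma)\,\theta>0.5\,\theta.
\]
This contradicts~\eqref{eq:YO}.
\end{proof}

The number of rounds is polynomial in the input length. Lemmas~\ref{lem:reserved} and~\ref{lem:main} show that coflow $k$ finishes by $2\alpha\bar C_k=3.9999\,\bar C_k$. With Lemma~\ref{lem:port}, this proves the following theorem.

\begin{thm}\label{thm:zero}
If all release times are zero, Algorithm~\ref{alg:zero} is a deterministic $3.9999$-approximation algorithm for divisible coflow scheduling.
\end{thm}

\section{Approximation Algorithm for Indivisible Coflow Scheduling}\label{sec:indiv}
Program~\eqref{lp1} is also a relaxation of the indivisible problem. In the slotted model, we round all grid points down to integers and delete repetitions. For every integer $C\in[1,H]$, the interval $[C,(1+\epsilon)C]$ still contains a grid point. Hence $Z\le(1+\epsilon)\OPT$ holds in either model.

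A \emph{fluid schedule} gives each flow a time-varying rate, so that the total rate at every port is at most $1$. It thus uses the capacity of one core. We obtain such a schedule by the stretching argument of~\cite{SS97,QS02,IMPP19,CKPYY19}, slowed down by a further factor of $m$.

\begin{lem}\label{lem:fluid}
In polynomial time, one can find numbers $u_k>0$ and a fluid schedule that sends each coflow $k$ within $[mr_k,mu_k]$, such that $\sum_kw_ku_k\le2Z$. If the grid is integral, then $\sum_kw_k\lceil u_k\rceil\le2Z$.
\end{lem}
\begin{proof}
Let $X_k(t)$ and $Y_f(t)$ interpolate the partial sums of $x_{k\ell}$ and $y_{f\ell}$ linearly between grid points. They vanish at $0$, and $X_k\le Y_f$ for $f\in k$. Put $\hat C_k(\lambda)=\min\{t:X_k(t)\ge\lambda\}$ and $\hat V=\sum_kw_k\hat C_k$. Then
\begin{equation}\label{eq:mean}
2\int_0^1\hat V(\lambda)\,d\lambda=\sum_kw_k\sum_\ell(\tau_{\ell-1}+\tau_\ell)x_{k\ell}.
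\end{equation}
The right side is at most $2Z$, and at most $2Z-\sum_kw_k$ for an integral grid.

The function $\hat V$ is nonnegative, non-decreasing and left-continuous, and it is affine between consecutive partial sums of $x$. So $\hat V(\lambda)/\lambda$ is minimized at a positive partial sum $\hat\lambda$. Let $u_k=\hat C_k(\hat\lambda)/\hat\lambda$. Integrating $\hat V(\lambda)\ge\lambda\sum_kw_ku_k$ shows that $\sum_kw_ku_k$ is at most~\eqref{eq:mean}. This gives both cost bounds.

By time $t$, send $d_f\min\{1,Y_f(\hat\lambda t/m)/\hat\lambda\}$ units of each flow $f$. By~\eqref{lp1c}, the total rate at a port is at most $1$. A flow of coflow $k$ does not start before $mr_k$, by~\eqref{lp1d}, and it is complete at time $mu_k$.
\end{proof}

For slotted schedules we use the rounding theorem of Cherniavskii \textit{et al.}, in the following form.

\begin{lem}[{\cite[Theorem 4]{Ch26}}]\label{lem:round}
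Let blocks $b=1,\dots,B$ have integer capacities $c_b$. Suppose that $z_{fb}\ge0$ satisfy $\sum_bz_{fb}=d_f$ for all $f$, and $\sum_{f\in\F_p}z_{fb}\le c_b$ for all $p,b$. In polynomial time, the $z_{fb}$ can be replaced by nonnegative integers such that the total of each flow is unchanged, zero entries remain zero, and every port load is at most $c_1$ in block $1$ and at most $c_b+1$ in each block $b>1$.
\end{lem}

The cited theorem concerns unit flows and allows integer capacities that depend on the port. To apply it, first fix the amounts $\lfloor z_{fb}\rfloor$ and subtract them from the capacities. Each flow has an integer remainder of less than $B$ units. Treat these as unit flows, and divide the fractional parts equally among them.

\begin{algorithm}[ht]
\caption{stretch-and-round}\label{alg:indiv}
\begin{algorithmic}[1]
\STATE compute the $u_k$ and the fluid schedule of Lemma~\ref{lem:fluid}, and put $n_k=\lceil u_k\rceil$
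\IF{the model is unrestricted}
\STATE assign all coflows to core $1$, and cut the fluid schedule into blocks at all times $mr_k,mu_k$
\STATE send the amounts of each block within that block
\ELSIF{some release time is positive}
\STATE assign all coflows to core $1$, and cut the fluid schedule into blocks at all times $mr_k,mn_k$
\STATE round by Lemma~\ref{lem:round}, and send the amounts of block $[ma,mb]$ during $[(m+1)a,(m+1)b]$
\ELSE
\STATE assign coflow $k$ to the core $h$ with $h\equiv n_k\pmod m$
\STATE for each core, restrict the fluid schedule to its coflows and cut it at their times $mn_k$
\STATE for each core, round by Lemma~\ref{lem:round} and send the blocks consecutively
\ENDIF
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:indiv}, the first block starts at time $0$ and the capacity of a block is its length. Each block is sent using Lemma~\ref{lem:bvn}.

\subsection{Analysis}
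\begin{lem}\label{lem:indiv}
Algorithm~\ref{alg:indiv} returns a feasible schedule, which is slotted in the last two cases. In its three cases, coflow $k$ finishes by $mu_k$, by $(m+1)n_k$, and by $(m+\frac1m)n_k$, respectively.
\end{lem}
\begin{proof}
Before rounding, the load of a port in a block is at most the length of the block. Coflow $k$ uses only blocks inside $[mr_k,mu_k]$ in the first case, and only blocks inside $[mr_k,mn_k]$ in the other two. This settles the first case.

In the second case, $a<b$ are integers. The rounded loads of block $[ma,mb]$ are at most $m(b-a)+1\le(m+1)(b-a)$, so the block fits in its interval. Coflow $k$ is then sent within $[(m+1)r_k,(m+1)n_k]$.

In the third case, distinct values $n_k$ on one core differ by at least $m$. At most $n_k/m$ blocks therefore precede the block that ends at $mn_k$. Rounding lengthens each block except the first by at most one slot, so coflow $k$ finishes by $mn_k+n_k/m$.
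\end{proof}

We run the algorithm with accuracy $\epsilon/(4m)$ in place of $\epsilon$, which keeps the grid polynomial in size. Lemmas~\ref{lem:fluid} and~\ref{lem:indiv} then give the following theorem.

\begin{thm}\label{thm:indiv}
For every fixed $\epsilon>0$, indivisible coflow scheduling has a deterministic approximation algorithm with ratio
\begin{enumerate}
\item $2m+\epsilon$ in the unrestricted model, with arbitrary release times;
\item $2m+2+\epsilon$ in the slotted model, with arbitrary release times;
\item $2m+\frac2m+\epsilon$ in the slotted model, with zero release times.
\end{enumerate}
\end{thm}

\subsection{Lower Bound}
The first of these guarantees uses only one core, and yet it cannot be improved. Our reduction extends the one for concurrent open shop~\cite{BK10,SS13} to $m$ cores. Coloring problems were used in a similar way for vector scheduling in~\cite{CK04}. We start from a theorem of Guruswami and Lee.

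\begin{lem}[\cite{GL18}]\label{lem:GL}
Fix integers $Q,c\ge2$ and a real $\delta>0$. Given a $Qc$-uniform hypergraph on $n$ vertices, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item Yes: the vertices have a $c$-coloring in which every hyperedge contains at least $Q-1$ vertices of each color.
\item No: every set of at least $\delta n$ vertices contains a hyperedge.
\end{itemize}
\end{lem}

\begin{thm}\label{thm:hard}
For every fixed $m\ge1$ and $\epsilon>0$, indivisible coflow scheduling is NP-hard to approximate within $2m-\epsilon$. This holds in both models, even with unit weights, unit flows and zero release times.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:GL} with $c=mb$ for an integer $b\ge2$. Create an input port and an output port for each hyperedge. Each vertex becomes a coflow of weight $1$, with a unit flow between the two ports of every hyperedge containing it. To make all coflows nonempty, give each a further unit flow on a private pair of ports.

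In the Yes case, a color appears at most $Qc-(c-1)(Q-1)<Q+c$ times in a hyperedge. One core can thus send a whole color class in $Q+c$ slots. Sort the classes by non-increasing size and send them in $b$ phases, with one class per core in each phase. The average phase number of a coflow is at most $(b+1)/2$. This slotted schedule costs at most $n(Q+c)(b+1)/2$.

In the No case, take any schedule and any core. The coflows that finish on this core before time $Qc$ contain no hyperedge, because the input port of that hyperedge would have to carry $Qc$ units. There are therefore fewer than $\delta n$ of them. Summing over the cores, the schedule costs at least $(1-m\delta)nQc$.

The quotient of the two bounds is
\[
2m\,(1-m\delta)\,\frac{b}{b+1}\,\frac{Q}{Q+mb}.
\]
It exceeds $2m-\epsilon$ if we choose $\delta$ small, $b$ large, and then $Q$ large.
\end{proof}

\section{Results and Discussion}\label{sec:results}
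Table~\ref{tab:ratios} compares our ratios with those of~\cite{Chen22}. Every entry is a strict improvement for all $m\ge2$ and small $\epsilon$. For $m=1$, the single-core algorithms cited in Section~\ref{sec:intro} remain the ones to use.

\begin{table}[ht]
\centering
\caption{Approximation ratios for $m\ge2$ identical cores.}\label{tab:ratios}
\vspace{2mm}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|c|}
\hline
Coflows & Release times & Chen~\cite{Chen22} & Here, unrestricted & Here, slotted\\
\hline
divisible & arbitrary & $6-\frac2m$ & $2+\sqrt5+\epsilon$ & $2+\sqrt5+\epsilon$\\
divisible & zero & $5-\frac2m$ & $3.9999$ & $3.9999$\\
indivisible & arbitrary & $4m+1$ & $2m+\epsilon$ & $2m+2+\epsilon$\\
indivisible & zero & $4m$ & $2m+\epsilon$ & $2m+\frac2m+\epsilon$\\
\hline
\end{tabular}
\end{table}

One can also run a single-core algorithm on one core, at the loss of a factor of $m$. With~\cite{Ch26}, this gives $3.17m$ and $2.77m$ in the slotted model, and our slotted ratios are smaller for all $m\ge2$. In the unrestricted model it gives $2m+\epsilon$, for divisible coflows as well. This is better than our divisible ratios only when $m=2$ and there are release times.

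We do not regard the ratios $3+\epsilon$ and $2+\epsilon$ claimed in~\cite{Chen23b} as established. That paper assigns flows to cores independently at random, according to an LP solution. Its analysis identifies the expected completion time of a coflow with the largest expected completion time of its flows, and its derandomization uses the same identification. These two quantities can be far apart.

For an example, take one coflow whose demand matrix consists of many disjoint $m\times m$ all-ones blocks, so that the optimal completion time is $1$. By symmetry, some optimal LP solution spreads every flow evenly over the cores. Independent rounding of this solution puts all $m$ flows of a given input on one core with probability $m^{1-m}$. As the number of blocks grows, the completion time is at least $m$ with probability tending to $1$. The same author's later paper~\cite{Chen26} quotes $6-\frac2m$ and $5-\frac2m$ for identical networks.

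\section{Concluding Remarks}\label{sec:conclusion}
For indivisible coflows and fixed $m$, and assuming $\mathrm P\ne\mathrm{NP}$, the approximation threshold is $2m$ in the unrestricted model. In the slotted model it lies between $2m$ and $2m+2$, and it is at most $2m+\frac2m$ without release times.

For divisible coflows, we have lowered the ratios to $2+\sqrt5+\epsilon$ with release times and $3.9999$ without them, but we have not determined the threshold. It remains open whether a ratio substantially below $4$ is possible, and whether $4$ can be reached for all $m$ when there are release times.

\begin{thebibliography}{99}
\small
\bibitem{AKPY20} S. Ahmadi, S. Khuller, M. Purohit, and S. Yang. On scheduling coflows. \emph{Algorithmica} 82, 2020.
\bibitem{BK10} N. Bansal and S. Khot. Inapproximability of hypergraph vertex cover and applications to scheduling problems. \emph{ICALP}, 2010.
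\bibitem{CK04} C. Chekuri and S. Khanna. On multidimensional packing problems. \emph{SIAM J. Comput.} 33, 2004.
\bibitem{Chen22} C.-Y. Chen. Scheduling coflows for minimizing the total weighted completion time in identical parallel networks. arXiv:2204.02651.
\bibitem{Chen23a} C.-Y. Chen. Efficient approximation algorithms for scheduling coflows with total weighted completion time in identical parallel networks. arXiv:2306.02293.
\bibitem{Chen23b} C.-Y. Chen. Improved approximation coflows scheduling algorithms for minimizing the total weighted completion time and makespan in heterogeneous parallel networks. arXiv:2312.16413.
\bibitem{Chen26} C.-Y. Chen. Constant-factor approximation for non-splitting coflow scheduling in heterogeneous parallel networks via iterative relaxation. arXiv:2610.39564.
\bibitem{Ch26} M. Cherniavskii, A. Fedorovich, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, and A. Shekhovtsov. Improved approximations for coflow scheduling via iterated rounding and stable matchings. arXiv:2610.16068.
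\bibitem{CKPYY19} M. Chowdhury, S. Khuller, M. Purohit, S. Yang, and J. You. Near optimal coflow scheduling in networks. \emph{SPAA}, 2019.
\bibitem{CS12} M. Chowdhury and I. Stoica. Coflow: a networking abstraction for cluster applications. \emph{HotNets}, 2012.
\bibitem{EEI64} W. L. Eastman, S. Even, and I. M. Isaacs. Bounds for the optimal scheduling of $n$ jobs on $m$ processors. \emph{Management Science} 11, 1964.
\bibitem{GS76} T. Gonzalez and S. Sahni. Open shop scheduling to minimize finish time. \emph{J. ACM} 23, 1976.
\bibitem{GL18} V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. \emph{Combinatorica} 38, 2018. Also ECCC TR14-043.
\bibitem{HXN20} X. S. Huang, Y. Xia, and T. S. E. Ng. Weaver: efficient coflow scheduling in heterogeneous parallel networks. \emph{IPDPS}, 2020.
\bibitem{IMPP19} S. Im, B. Moseley, K. Pruhs, and M. Purohit. Matroid coflow scheduling. \emph{ICALP}, 2019.
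\bibitem{MT89} R. Melen and J. S. Turner. Nonblocking multirate networks. \emph{SIAM J. Comput.} 18, 1989.
\bibitem{QSZ15} Z. Qiu, C. Stein, and Y. Zhong. Minimizing the total weighted completion time of coflows in datacenter networks. \emph{SPAA}, 2015.
\bibitem{QS06} M. Queyranne and A. S. Schulz. Approximation bounds for a general class of precedence constrained parallel machine scheduling problems. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{QS02} M. Queyranne and M. Sviridenko. A $(2+\epsilon)$-approximation algorithm for the generalized preemptive open shop problem with minsum objective. \emph{J. Algorithms} 45, 2002.
\bibitem{RS25} L. Rohwedder and L. Schnaars. 3.415-approximation for coflow scheduling via iterated rounding. arXiv:2502.21197.
\bibitem{SS13} S. Sachdeva and R. Saket. Optimal inapproximability for scheduling problems via structural hardness for hypergraph vertex cover. \emph{CCC}, 2013.
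\bibitem{SS97} A. S. Schulz and M. Skutella. Random-based scheduling: new approximations and LP lower bounds. \emph{RANDOM}, 1997.
\bibitem{SG18} M. Shafiee and J. Ghaderi. An improved bound for minimizing the total weighted completion time of coflows in datacenters. \emph{IEEE/ACM Trans. Netw.} 26, 2018.
\end{thebibliography}

\end{document}
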